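# Uniqueness and Stability of Conical Spectral Resolutions in Reflexive Banach Spaces

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $P_\lambda$ be a right continuous family of conical projectors in a real reflexive Banach space. Suppose that it increases from zero to the inverse duality mapping over a bounded interval $[0,M]$, all its increments being projectors. It is shown that the operator $T=\int\lambda\,dP_\lambda$ determines the family, that the spectral cones obey a Hölder perturbation estimate with universal constants, and that the operators so obtained form a uniformly closed class. No multiplicative functional calculus is used, and none need exist.

## SIGNIFICANCE AND EXPLANATION

A selfadjoint operator has exactly one spectral resolution. This is what allows one to speak of *its* spectral subspaces, and to ask how they move when the operator is perturbed. Zarantonello proposed to build nonlinear operators in the same fashion from projectors on convex cones in a reflexive Banach space.

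This paper asks whether an operator so built remembers the cones it was built from. For bounded resolutions it does. The cone belonging to a closed interval consists precisely of the vectors that are superpositions, with controlled size and error, of approximate eigenvectors with eigenvalues in that interval. The description is valid in every reflexive space, and it withstands small perturbations of the operator.

---

In [12] Zarantonello defined the projector on a convex set in a reflexive Banach space as a mapping from the dual into the space, with the aim of extending his nonlinear spectral theory [11] beyond Hilbert space. His concern was synthesis, the passage from an increasing family of conical projectors to an operator $T$. He stopped at three properties he could not establish: transitivity of the ordering, orthogonality of subfamilies, and the homogeneity on which the functional calculus rests. Here I take up the opposite passage, which he does not discuss. *Can the family be recovered from $T$?*

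In Hilbert space the calculus of [11] settles the matter, since the iterates of $T$ give the moments of the spectral measures. For linear operators in Banach space one uses the analytic resolvent [6]. In our setting there is no such resolvent, and the square of $T$ need not be $\int\lambda^2dP_\lambda$. The later work known to me treats single projectors and Moreau decompositions in Banach space [1,4], finite sums of projectors in Hilbert space [2], or decompositions of a different kind, produced by gradient flows [3]. I have not found the question raised there.

The answer is affirmative, and requires none of the three properties. The idea, which goes back to Hellinger's eigendifferentials [8], is to cut a vector into about $1/\varepsilon$ pieces, each an eigenvector up to an error $\varepsilon$, and to locate each piece in a competing resolution. The obvious estimate locates a piece up to a relative error $\varepsilon^{1/2}$, and this is exactly lost when the pieces are added. The main step, Theorem 2, shows that the estimate improves itself to $\varepsilon^{3/4}$. From it follow uniqueness (Theorem 3), stability (Theorem 4), closedness (Theorem 5) and, for strictly convex spaces and spectrum away from zero, a test for the validity of the functional calculus (Theorem 6).

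**§1. Spectral operators.** Let $X\ne\{0\}$ be a real reflexive Banach space and $J$ its duality mapping. The letters $\xi,\eta,\zeta$ stand for elements of $X^*$. Cones are closed and convex, with vertex at the origin. For a cone $C$ put
$$h_C(\xi)=\max\{\langle\xi,u\rangle : u\in C,\ \|u\|\le1\}.$$
By [12, Theorem 6, and Theorem 7, Corollary 2] the projector on $C$ is
$$P_C\,\xi=\{x\in C:\langle\xi,x\rangle=\|x\|^2=h_C(\xi)^2\}=\partial(\tfrac12h_C^2)(\xi).\tag{1}$$
Thus $P_X=J^{-1}$, and $P_{C'}=P_C+P_K$ is equivalent to $h_{C'}^2=h_C^2+h_K^2$. Note that $h_C\le h_{C'}$ if and only if $C\subset C'$. If cones $K_n$ increase, $h_{K_n}$ tends to $h_K$ with $K$ the closure of their union. If they decrease, weak compactness gives the same with $K$ their intersection.

**Definition 1.** A *resolution* on $[0,M]$, $0<M<\infty$, is a family of cones $C_\lambda$, $\lambda\in\mathbb R$, such that

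1. $C_\lambda=\{0\}$ for $\lambda<0$, and $C_\lambda=X$ for $\lambda\ge M$;
2. whenever $\lambda<\lambda'$ there is a cone $K$ with $P_{C_{\lambda'}}=P_{C_\lambda}+P_K$;
3. $C_\lambda=\bigcap_{\lambda'>\lambda}C_{\lambda'}$.

The function $\lambda\mapsto h_{C_\lambda}(\xi)^2$ is then the distribution function of a measure $\mu_\xi$ on $[0,M]$, of mass $\|\xi\|^2$. For every interval $I$ there is a unique cone $C(I)$ with
$$\mu_\xi(I)=h_{C(I)}(\xi)^2,\qquad \xi\in X^*.\tag{2}$$
For $I=(\lambda,\lambda']$ this is condition 2, and all other intervals, points included, are reached by repeated monotone limits. The *spectrum* $\Sigma$ is the set of $\lambda$ such that $C(I)\neq\{0\}$ for all open intervals $I\ni\lambda$. It is closed and carries every $\mu_\xi$.

Below, $f$ and $g$ are nonnegative functions of $t\in[0,M]$ that are uniform limits of step functions. Set
$$\Phi_f(\xi)=\tfrac12\int f\,d\mu_\xi,\qquad T_f=\partial\Phi_f,\qquad |f|_\xi=\Big(\int f^2d\mu_\xi\Big)^{1/2}.$$

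**Lemma 1.** *The function $\Phi_f^{1/2}$ is sublinear and continuous, $T_{f+g}=T_f+T_g$, and*
$$\Phi_f(\xi+\eta)\le\Phi_f(\xi)+|f|_\xi\|\eta\|+\Phi_f(\eta).\tag{3}$$
*If $y\in T_f\xi$, then*
$$\langle\xi,y\rangle=\int f\,d\mu_\xi,\qquad \|y\|\le|f|_\xi,\qquad\langle\eta,y\rangle\le|f|_\eta\|\xi\|,\tag{4}$$
*and $y\in C(I)$ whenever $f$ vanishes off the interval $I$.*

*Proof.* Let first $f=\sum c_k1_{I_k}$ with disjoint intervals $I_k$, and write $h_k=h_{C(I_k)}$. Then $2\Phi_f=\sum c_kh_k^2$, whose square root is sublinear. Inequality (3) follows from $h_k(\xi+\eta)\le h_k(\xi)+h_k(\eta)$ and Schwarz's inequality. Both facts pass to uniform limits. As $\Phi_f$ is bounded on the unit ball it is continuous, and the sum rule for subdifferentials applies.

The first relation in (4) is Euler's identity. For the other two use $\theta\langle\eta,y\rangle\le\Phi_f(\xi+\theta\eta)-\Phi_f(\xi)$, apply (3) with the two arguments in either order, and let $\theta\downarrow0$.

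Finally, let $f$ vanish off $I$, and let $\eta\le0$ on $C(I)$. Then $\Phi_f(\eta)=0$, so $\langle\eta,y\rangle\le\Phi_f(\xi+\eta)-\Phi_f(\xi)\le0$ by sublinearity. The bipolar theorem gives $y\in C(I)$. Q.E.D.

The sets $T_f\xi$ are nonempty, convex and weakly compact. The Hausdorff distance $d$ between two such sets is the uniform distance between their support functions on the unit ball of $X^*$. Since $T_f+T_{(g-f)^+}=T_g+T_{(f-g)^+}$,
$$d(T_f\xi,T_g\xi)=d\big(T_{(f-g)^+}\xi,\,T_{(g-f)^+}\xi\big)\le|(f-g)^+|_\xi+|(g-f)^+|_\xi.\tag{5}$$
In particular, for continuous $f$ the Stieltjes sums $\sum f(t_k)P_{C(I_k)}$ converge to $T_f$ uniformly on bounded sets. That is, $T_f=\int f(\lambda)\,dP_{C_\lambda}$.

**Definition 2.** An operator is *spectral* if it is of the form $T=\int\lambda\,dP_{C_\lambda}$ for some resolution. Its *potential* is $\Phi(\xi)=\frac12\int t\,d\mu_\xi=\frac12\langle\xi,T\xi\rangle$.

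The next lemma is essentially contained in [12, Theorem 13 and Lemma 3].

**Lemma 2.** *Let $\xi\in Jx$.*

*(a) If the intervals $I_1,\dots,I_n$ partition the line, then $x=\sum x_k$ with $x_k\in P_{C(I_k)}\xi$, and so $\|x_k\|^2=\mu_\xi(I_k)$. Conversely, if $x=\sum x_k$ with $x_k\in C(I_k)$ and $\sum\|x_k\|^2\le\|x\|^2$, then $x_k\in P_{C(I_k)}\xi$.*

*(b) $\operatorname{dist}(x,C(I))^2\le\mu_\xi(\mathbb R\setminus I)$, and $x\in C(I)$ if and only if $I$ carries $\mu_\xi$.*

*(c) If $x\in C(I)$ and $y\in C(I')$ with $I\cap I'=\emptyset$, then $\|x\|\le\|x-y\|$.*

*Proof.* The first part of (a) holds because $J^{-1}=\sum P_{C(I_k)}$. For the converse,
$$\|x\|^2=\sum\langle\xi,x_k\rangle\le\sum h_k(\xi)\|x_k\|\le\tfrac12\sum\big(h_k(\xi)^2+\|x_k\|^2\big)\le\|x\|^2.$$
Equality holds termwise, and (1) applies.

The inequality in (b) follows from $x\in T_{1_I}\xi+T_{1-1_I}\xi$ and (4). If $x\in C(I)$ then $h_{C(I)}(\xi)=\|\xi\|$, so $I$ carries $\mu_\xi$. In (c) we have therefore $h_{C(I')}(\xi)=0$, whence $\|x\|^2\le\langle\xi,x-y\rangle$. Q.E.D.

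*Remark.* If $X$ is strictly convex, $J^{-1}$ is single valued. So is $T_f$, because $T_f+T_{c-f}=cJ^{-1}$ for $c\ge\sup f$. By (a) and (5), neither $\mu_\xi$ nor $T_f\xi$ depends on the choice of $\xi\in Jx$. In this case we write $\mu_x$ for $\mu_\xi$, and regard $A_f=T_fJ$ and $A=TJ$ as ordinary mappings of $X$ into itself.

**§2. Recovery of the resolution.** For $\lambda\ge0$ define the *residuals*
$$r(\xi,\lambda)=d(T\xi,\lambda J^{-1}\xi),\qquad e(y,\lambda)=\inf_{\xi\in Jy}r(\xi,\lambda).$$
They involve the operator and the norm, but not the resolution. In a strictly convex space $e(y,\lambda)=\|Ay-\lambda y\|$.

With $\lambda$ understood, let the subscripts $+$ and $-$ refer to the functions $(t-\lambda)^+$ and $(\lambda-t)^+$, and put
$$\rho(\xi,\lambda)=\sup\{\|p\|:p\in T_+\xi\cup T_-\xi\}.$$
By (5), $r(\xi,\lambda)=d(T_+\xi,T_-\xi)$. These two sets lie in the cones of disjoint half-lines, so Lemma 2(c) yields
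$$\rho(\xi,\lambda)\le r(\xi,\lambda).\tag{6}$$
Also by (5),
$$r(\xi,\lambda)\le\varepsilon\|\xi\|\quad\text{if }[\lambda,\lambda+\varepsilon]\text{ carries }\mu_\xi.\tag{7}$$

**Theorem 1.** *Let $\lambda\ge0$. Then $T\xi=\lambda J^{-1}\xi$ if and only if $\xi\in JC(\{\lambda\})$. Moreover,*
$$\tfrac1{\sqrt2}\operatorname{dist}(\lambda,\Sigma)\le\inf_{\|\xi\|=1}r(\xi,\lambda)\le\operatorname{dist}(\lambda,\Sigma).$$

*Proof.* For $p\in T_+\xi$, Lemma 1 and (2) give
$$\int(t-\lambda)^+d\mu_\xi=\langle\xi,p\rangle\le\|p\|\,\mu_\xi((\lambda,\infty))^{1/2}.$$
Adding the corresponding inequality for $T_-$, we obtain
$$\int|t-\lambda|\,d\mu_\xi\le\sqrt2\,\rho(\xi,\lambda)\|\xi\|.\tag{8}$$
Together with (6), (7) and Lemma 2(b), this proves the first assertion and the lower bound. If $\lambda_0\in\Sigma$, take a unit vector $x\in C((\lambda_0-\varepsilon,\lambda_0+\varepsilon))$ and $\xi\in Jx$. Then (5) gives $r(\xi,\lambda)\le2\varepsilon+|\lambda-\lambda_0|$. Q.E.D.

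The constant $1/\sqrt2$ is best possible, as will be seen in §4. Theorem 1 already identifies a resolution with finite spectrum. For a general resolution we need to know how much of $\mu_\xi$ lies far from $\lambda$. Inequality (8) bounds that mass by the first power of the residual, and a higher power is required.

**Theorem 2.** *For all $\xi\in X^*$, $\lambda\ge0$ and $s>0$,*
$$\mu_\xi\{t:|t-\lambda|\ge s\}\le38\Big(\frac{\rho(\xi,\lambda)}s\Big)^{3/2}\|\xi\|^{1/2}.\tag{9}$$

*Proof.* By homogeneity assume $\|\xi\|=1$, and write $\mu=\mu_\xi$, $\rho=\rho(\xi,\lambda)$, $\varphi(t)=(t-\lambda)^+$. Let $q$ be the nonincreasing rearrangement of $\varphi$ with respect to $\mu$, and put, for $0\le u\le1$,
$$F(u)=\int_0^uq,\qquad\sigma(u)=\Big(\int_u^1q^2\Big)^{1/2}.$$
We claim that
$$F(u)\le\sqrt u\,\big(\rho+\sigma(u)\big).\tag{10}$$

Suppose first that $u=\mu(I)$, where $I=(c,\infty)$ or $[c,\infty)$. As $\varphi$ is nondecreasing, $F(u)=\int_I\varphi\,d\mu$ and $\sigma(u)^2=\int_{\mathbb R\setminus I}\varphi^2d\mu$. Choose $p_1\in T_{\varphi1_I}\xi$ and $p_2\in T_{\varphi(1-1_I)}\xi$. Their sum belongs to $T_+\xi$, and $\|p_2\|\le\sigma(u)$ by (4). Hence $\|p_1\|\le\rho+\sigma(u)$. On the other hand $p_1\in C(I)$, so
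$$F(u)=\langle\xi,p_1\rangle\le h_{C(I)}(\xi)\|p_1\|=\sqrt u\,\|p_1\|,$$
which gives (10).

Any other $u$ lies between $\mu((c,\infty))$ and $\mu([c,\infty))$ for some atom $c$. Between these values $q$ is a constant $\gamma$, and $F(u)=\beta+\gamma u$ with $\beta\ge0$; if the left endpoint is $0$, then $\beta=0$. In the variable $v=\sqrt u$ the function $F/\sqrt u=\beta/v+\gamma v$ is convex, while $\sigma=(\mathrm{const}-\gamma^2v^2)^{1/2}$ is concave. The inequality $F/\sqrt u\le\rho+\sigma$ holds at the endpoints, its left side being read as $0$ at $u=0$. It therefore holds between them, and (10) is proved.

Next, $F(v)\ge vq(v)$ by monotonicity, so that
$$F(u)^2=2\int_0^uFq\ge2\int_0^uvq(v)^2dv.$$
By Fubini's theorem,
$$\int_0^u\sigma^2=\int_0^uvq(v)^2dv+u\sigma(u)^2.\tag{11}$$
These relations and (10) give
$$\frac1u\int_0^u\sigma^2\le\tfrac12\big(\rho+\sigma(u)\big)^2+\sigma(u)^2\le\tfrac32\big(\sigma(u)+\tfrac23\rho\big)^2.$$
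Put $W(u)=\int_0^u(\sigma+4\rho)^2$. By Minkowski's inequality, and because $4\le\frac{10}3\sqrt{3/2}$,
$$\big(W(u)/u\big)^{1/2}\le\sqrt{3/2}\,\big(\sigma(u)+\tfrac23\rho\big)+4\rho\le\sqrt{3/2}\,\big(\sigma(u)+4\rho\big).$$
In other words $W\le\frac32uW'$. This is an inequality of the self-improving kind familiar from Muckenhoupt's theory of weights [9]. It says that $u^{-2/3}W(u)$ is nondecreasing, and since $\sigma(1)=0$ it also gives $W(1)\le24\rho^2$. Using (11) again,
$$\tfrac12u^2q(u)^2\le\int_0^uvq(v)^2dv\le W(u)\le24\rho^2u^{2/3}.$$
Thus $q(u)\le7\rho u^{-2/3}$, and so $\mu([\lambda+s,\infty))\le(7\rho/s)^{3/2}$.

The same argument, with $(\lambda-t)^+$ and left half-lines, bounds the other tail. Finally, $2\cdot7^{3/2}<38$. Q.E.D.

**Corollary.** *If $\xi\in Jy$ and the interval $I$ contains $(\lambda-s,\lambda+s)$, then*
$$\operatorname{dist}(y,C(I))\le7\Big(\frac{\rho(\xi,\lambda)}s\Big)^{3/4}\|y\|^{1/4}.\tag{12}$$
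*The same holds with $e(y,\lambda)$ in place of $\rho(\xi,\lambda)$.*

*Proof.* Apply Lemma 2(b) and (6).

We can now describe the cones in terms of the operator.

**Theorem 3.** *Let $T=\int\lambda\,dP_{C_\lambda}$ be spectral, and let $0\le a\le b$. A vector $x$ belongs to $C([a,b])$ if and only if there is a constant $B$ such that, for every $\varepsilon>0$, one can write*
$$x=\sum_{k=0}^Ny_k,\qquad\sum_{k=0}^N\|y_k\|^2\le B^2,\qquad\sum_{k=0}^Ne(y_k,a+k\varepsilon)^2\le B^2\varepsilon^2,\tag{13}$$
*where $N=\lfloor(b-a)/\varepsilon\rfloor$. One may then take $B=\|x\|$.*

*Proof.* Put $\lambda_k=a+k\varepsilon$. The intervals $[\lambda_k,\lambda_k+\varepsilon)$, $0\le k\le N$, cover $[a,b]$. If $x\in C([a,b])$, Lemma 2 gives
$$x=\sum_{k=0}^Ny_k,\qquad y_k\in C([\lambda_k,\lambda_k+\varepsilon)),\qquad\sum_{k=0}^N\|y_k\|^2=\|x\|^2.\tag{14}$$
By (7), $e(y_k,\lambda_k)\le\varepsilon\|y_k\|$, and (13) follows.

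Conversely, assume (13) and fix $\delta>0$. The distance to a convex cone is subadditive. By (12), and Hölder's inequality with exponents $8/3$, $8$ and $2$,
$$\operatorname{dist}\big(x,C([a-\delta,b+\delta])\big)\le7\delta^{-3/4}\sum_{k=0}^N e(y_k,\lambda_k)^{3/4}\|y_k\|^{1/4}\le7B\,\delta^{-3/4}\varepsilon^{3/4}(N+1)^{1/2}.$$
The right side is $O(\varepsilon^{1/4})$ as $\varepsilon\to0$. So $x$ lies in all the cones $C([a-\delta,b+\delta])$, and their intersection is $C([a,b])$. Q.E.D.

**Corollary 1.** *A spectral operator has only one resolution.*

*Proof.* We have $C_\lambda=C([0,\lambda])$ for $\lambda\ge0$, and (13) makes no reference to the resolution.

**Corollary 2.** *If a spectral operator is odd, all its cones $C_\lambda$ are linear subspaces.*

*Proof.* The cones $-C_\lambda$ form a resolution of the operator $\xi\mapsto-T(-\xi)$.

From now on, primes distinguish the objects attached to a second spectral operator $T'$. The following is a counterpart of Fuglede's commutation theorem [7].

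**Corollary 3.** *Let $T$ and $T'$ be spectral operators in strictly convex reflexive spaces $X$ and $X'$. If a bounded linear map $L:X\to X'$ satisfies $LA=A'L$, then $LC([a,b])\subset C'([a,b])$ for $0\le a\le b$.*

*Proof.* Since $e'(Ly,\lambda)\le\|L\|\,e(y,\lambda)$, the map $L$ preserves condition (13), with $\|L\|B$ in place of $B$.

**§3. Perturbation.** Let $T$ and $T'$ be spectral operators in $X$, with resolutions on $[0,M]$. Their distance may be measured on the operators or on the potentials:
$$D=\sup_{\|\xi\|=1}d(T\xi,T'\xi),\qquad\kappa=\sup_{\|\xi\|=1}2\,|\Phi(\xi)-\Phi'(\xi)|.$$
Clearly $\kappa\le D$ and $\kappa\le M$. To treat both at once put
$$\Delta=\Delta(T,T')=\min\{D,\ 3\sqrt{M\kappa}\}.$$

**Lemma 3.** *If $0\le\lambda\le M$ and $[\lambda,\lambda+\varepsilon]$ carries $\mu_\xi$, then $\rho'(\xi,\lambda)\le(\varepsilon+\Delta)\|\xi\|$.*

*Proof.* Assume $\|\xi\|=1$. From (6) and (7),
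$$\rho'(\xi,\lambda)\le r'(\xi,\lambda)\le\varepsilon+d(T\xi,T'\xi),\tag{15}$$
which gives the bound $\varepsilon+D$.

For the other bound consider $\Psi=\Phi-\frac\lambda2\|\cdot\|^2=\Phi_+-\Phi_-$. Let $\|\zeta\|=1$ and $0<\theta\le1$. By Lemma 1, in passing from $\xi$ to $\xi+\theta\zeta$ the increment of $\Phi_+$ lies between $-\varepsilon\theta$ and $\varepsilon\theta+\frac12M\theta^2$, and that of $\Phi_-$ between $0$ and $\frac12M\theta^2$. Since $|\Psi-\Psi'|\le\frac\kappa2\|\cdot\|^2$,
$$|\Psi'(\xi+\theta\zeta)-\Psi'(\xi)|\le\varepsilon\theta+\tfrac12M\theta^2+\tfrac52\kappa.$$

Now let $0\ne p\in T'_+\xi$, and choose $\zeta\in J(p/\|p\|)$. The increment of $\Phi'_+$ is at least $\theta\|p\|$. As $p\in C'((\lambda,\infty))$, Lemma 2(b) gives $\Phi'_-(\zeta)=0$, so the increment of $\Phi'_-$ is at most zero. Hence
$$\|p\|\le\varepsilon+\tfrac12M\theta+\tfrac52\kappa/\theta.$$
Exchanging the signs gives the same for $p\in T'_-\xi$. Take $\theta=\sqrt{\kappa/M}$, or let $\theta\to0$ if $\kappa=0$. Q.E.D.

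For $I=[a,b]$ write $I^\delta=[a-\delta,b+\delta]$. The next theorem is modeled on the $\sin\Theta$ theorem of Davis and Kahan [5], which has exponent $1$ for linear selfadjoint operators.

**Theorem 4.** *Let $T,T'$ be spectral operators with resolutions on $[0,M]$. For every compact interval $I$, every $\delta>0$ and every $x\in C(I)$,*
$$\operatorname{dist}\big(x,C'(I^\delta)\big)\le30\Big(\frac{\Delta(T,T')}\delta\Big)^{1/4}\|x\|.\tag{16}$$

*Proof.* We may assume $I=[a,b]\subset[0,M]$. It suffices to prove (16) with any $\varepsilon>\Delta$ in place of $\Delta$. We may also assume $\varepsilon\le\delta$, the bound being trivial otherwise.

Decompose $x$ as in (14) and choose $\xi_k\in Jy_k$. Lemma 3 gives
$$\rho'(\xi_k,\lambda_k)\le2\varepsilon\|y_k\|.\tag{17}$$
The interval $I^\delta$ contains the interval with center $\lambda_k$ and radius $s_k=\delta+\varepsilon\min(k,N-k)$, and
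$$\sum_{k=0}^Ns_k^{-3/2}\le2\big(\delta^{-3/2}+2\varepsilon^{-1}\delta^{-1/2}\big)\le6\,\varepsilon^{-1}\delta^{-1/2}.$$
By (12) and Schwarz's inequality,
$$\operatorname{dist}\big(x,C'(I^\delta)\big)\le7(2\varepsilon)^{3/4}\sum_k s_k^{-3/4}\|y_k\|\le7\cdot2^{3/4}\sqrt6\,(\varepsilon/\delta)^{1/4}\|x\|.$$
The numerical factor is less than $30$. Q.E.D.

We shall twice use the elementary inequality
$$\langle\xi,x\rangle\le h_C(\xi)+2\|\xi\|\operatorname{dist}(x,C),\qquad\|x\|\le1.\tag{18}$$
Its first application is an analogue of Rellich's continuity theorem [10].

**Corollary.** *If $T^{(n)}$ and $T$ are spectral and $d(T^{(n)}\xi,T\xi)\to0$ for every $\xi$, then the measures $\mu^n_\xi$ of $T^{(n)}$ converge weakly to $\mu_\xi$ for every $\xi$.*

*Proof.* Fix $I$, $x\in C(I)$ and $0<\varepsilon\le\delta$. The preceding proof compares the two operators only through (17), at finitely many points $\xi_k$ that do not depend on $T'$. By (15), these inequalities hold for $T'=T^{(n)}$ when $n$ is large. As $\varepsilon$ is arbitrary, $\operatorname{dist}(x,C^n(I^\delta))\to0$.

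It follows from (18) that $\mu_\xi(I)\le\liminf\mu^n_\xi(I^\delta)$. Hence $\mu_\xi(G)\le\liminf\mu_\xi^n(G)$ for open intervals $G$, and then for all open sets. The total masses being equal, this is weak convergence.

Theorem 4 also produces resolutions where none is given in advance.

**Theorem 5.** *Suppose that the potentials of spectral operators $T^{(n)}$ converge, uniformly on the unit ball of $X^*$, to a function $\Phi$, extended to $X^*$ by homogeneity of degree two. Then $\partial\Phi$ is spectral.*

*Proof.* Choose $M$ so that all the potentials are at most $M/2$ on the unit ball. By Lemma 2(b) the cones $C^n((M,\infty))$ are trivial, so all the resolutions live on $[0,M]$. Moreover
$$\omega_n=\sup_{m\ge n}\Delta(T^{(m)},T^{(n)})\to0.$$
Fix a free ultrafilter on the positive integers, and let $\mu_\xi$ be the weak limit of $\mu^n_\xi$ along it. This measure has mass $\|\xi\|^2$, and $\frac12\int t\,d\mu_\xi=\Phi(\xi)$. For a compact interval $I$ define
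$$K(I)=\{x:\ \lim_{n\to\infty}\operatorname{dist}(x,C^n(I^\delta))=0\ \text{ for every }\delta>0\}.$$
This is a closed convex cone. We show that
$$\mu_\xi(I)=h_{K(I)}(\xi)^2.\tag{19}$$

If $x\in K(I)$ and $\|x\|\le1$, then (18) and the closedness of $I^\delta$ give $\langle\xi,x\rangle\le\mu_\xi(I^\delta)^{1/2}$. Letting $\delta\to0$ we get $h_{K(I)}(\xi)^2\le\mu_\xi(I)$.

For the reverse inequality, note that $I$ lies in the interior of $I^{1/j}$. We can therefore choose $n_j\ge j$ and $u_j\in C^{n_j}(I^{1/j})$ with
$$\|u_j\|\le1,\qquad\langle\xi,u_j\rangle\ge\mu_\xi(I)^{1/2}-1/j.$$
Let $u$ be the weak limit of a subsequence. For fixed $n$ and $\delta$, and all large $j$, Theorem 4 gives
$$\operatorname{dist}\big(u_j,C^n(I^{2\delta})\big)\le30(\omega_n/\delta)^{1/4}.$$
The distance to a convex set is weakly lower semicontinuous, so $u$ satisfies the same inequality. Thus $u\in K(I)$. Since $\|u\|\le1$ and $\langle\xi,u\rangle\ge\mu_\xi(I)^{1/2}$, (19) is proved.

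Set $C_\lambda=K([0,\lambda])$ for $\lambda\ge0$, and $C_\lambda=\{0\}$ otherwise. Conditions 1 and 3 of Definition 1 follow from (19). So does condition 2, because $(\lambda,\lambda']$ is an increasing union of compact intervals. The measures of this resolution are the $\mu_\xi$, and its operator is $\partial\Phi$. Q.E.D.

**Corollary.** *The potentials of spectral operators are exactly the limits, uniform on bounded sets, of potentials of spectral operators with finite spectrum.*

*Proof.* One inclusion is the theorem. For the other replace $C_\lambda$ by $C_{\lfloor n\lambda\rfloor/n}$.

**§4. The square of a spectral operator.** The natural square of $T$ is $TJT$. We show that in the situation below it has a resolution only when the whole continuous calculus is multiplicative.

**Theorem 6.** *Let $X$ be strictly convex and let $T$ be spectral, with $0\notin\Sigma$. Then $TJT$ is spectral if and only if $A_fA_g=A_{fg}$ for all continuous $f,g\ge0$. In that case*
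$$\|A_gx\|^2=\int g^2d\mu_x,\qquad x\in X,\tag{20}$$
*for all such $g$.*

*Proof.* If the calculus is multiplicative, then $TJT=T_{t^2}$, which has the resolution $C_{\sqrt\lambda}$, $\lambda\ge0$.

Conversely, let $T'=TJT$ be spectral, so that $A'=A^2$. If $y\in C([\alpha,\beta])$ with $\alpha\ge0$, then $Ay\in C([\alpha,\beta])$ and $\|Ay\|\le\beta\|y\|$, by Lemmas 1 and 2. Hence, by (7),
$$\|A^2y-\alpha^2y\|\le\|A(Ay)-\alpha Ay\|+\alpha\|Ay-\alpha y\|\le(\beta^2-\alpha^2)\|y\|.$$
Cutting a vector of $C([a,b])$ at the points $(a^2+k\varepsilon)^{1/2}$ thus gives a decomposition (13) for $T'$ and $[a^2,b^2]$. By Theorem 3, $C([a,b])\subset C'([a^2,b^2])$. The total masses being equal, $\mu'_x$ is the image of $\mu_x$ under $t\mapsto t^2$. Therefore $A^2=A_{t^2}$.

Call a continuous $g\ge0$ *exact* if it satisfies (20). By (4) only the inequality $\ge$ is at issue. By (5) only the values of $g$ on a compact interval $[m,M]\supset\Sigma$, with $m>0$, matter. Constants are exact. So is $t$, since for $\xi\in Jx$ the last inequality in (4) gives
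$$\int t^2d\mu_x=\langle\xi,A(Ax)\rangle\le\Big(\int t^2d\mu_x\Big)^{1/2}\|Ax\|.$$

Let $g$ be exact, and let the intervals $I_k$ partition the line. The vectors $y_k=A_{g1_{I_k}}x\in C(I_k)$ have sum $A_gx$, and $\|y_k\|^2\le\int_{I_k}g^2d\mu_x$. By Lemma 2(a), $y_k=A_{1_{I_k}}A_gx$, and all these inequalities are equalities. Approximating $f$ by step functions, we conclude that
$$A_fA_g=A_{fg},\qquad\mu_{A_gx}=g^2\mu_x.\tag{21}$$
It remains to show that every continuous $g\ge0$ is exact.

Products of exact functions are exact by (21). If $g>0$ is exact, so is $1/g$. Indeed, $\Phi_g$ dominates a positive multiple of $\|\cdot\|^2$, so $A_g$ is onto, and for $x=A_gz$ we have $A_{1/g}x=z$ and $\|z\|^2=\int g^{-2}d\mu_x$.

The function $1+g$ is then exact as well. Take $\xi\in Jx$ and $\eta\in JA_gx$. For any partition,
$$\|\xi+\eta\|^2\le\sum_k\big(\mu_\xi(I_k)^{1/2}+\mu_\eta(I_k)^{1/2}\big)^2,$$
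and refining it gives $\|\xi+\eta\|^2\le\int(1+g)^2d\mu_x$. On the other hand $A_{1+g}x=A_{1+1/g}A_gx$, so by (4)
$$\langle\xi+\eta,A_{1+g}x\rangle=\int(1+g)\,d\mu_x+\int(1+1/g)\,g^2d\mu_x=\int(1+g)^2d\mu_x.$$
These two relations prove that $1+g$ is exact. Writing $f+g=f(1+g/f)$, we see that sums of strictly positive exact functions are exact.

Consequently $s=t/(1+t)$ and $1-s=1/(1+t)$ are exact, and so is every Bernstein polynomial in $s$ with positive coefficients. These approximate any continuous $g\ge0$ uniformly, and exactness passes to uniform limits by (5). Q.E.D.

*Examples.* Let $V$ be a subspace of $\mathbb R^n$ spanned by the cone $C=V\cap\mathbb R^n_+$. Let $\nu$ be the Euclidean or the maximum norm, and norm $V$ by
$$\|x\|^2=\min\{\nu(y)^2+\nu(z)^2:\ x=y-z,\ \ y,z\in C\}.$$
This extends the construction of the planar example in [12, §2]. As $\nu$ is monotone on $C$, the two norms agree on $\pm C$, and therefore $\|\xi\|^2=h_C(\xi)^2+h_{-C}(\xi)^2$. So $T=\alpha P_C+\beta P_{-C}$ is spectral for $0<\alpha<\beta$, with spectrum $\{\alpha,\beta\}$.

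(i) Take $V=\mathbb R^2$, the maximum norm, $\alpha=1$, $\beta=2$ and $\xi=(1,-1)$. Then $P_C\xi=(1,0)$, $P_{-C}\xi=(0,-1)$ and $\|\xi\|=\sqrt2$. Hence $r(\xi,\frac32)=\|(-\frac12,-\frac12)\|=\frac12$, and the lower bound in Theorem 1 is attained.

(ii) Take $V=\{x\in\mathbb R^4:x_1+x_2=x_3+x_4\}$ and the Euclidean norm for $\nu$. The resulting norm is strictly convex. Let $y=(2,1,3,0)$, $z=(1,2,0,3)$ and $x=y-z$. Any other decomposition of $x$ has the form $(y+w)-(z+w)$ with $w\in V$ and $w_3,w_4\ge0$. Since $(y+z)\cdot w=6(w_3+w_4)\ge0$, the given decomposition is minimal, and Lemma 2(a) gives $Ax=\alpha y-\beta z$.

This last decomposition is not minimal. For $w=(1,-1,0,0)$ we have $(\alpha y+\beta z)\cdot w=\alpha-\beta<0$, so adding a small positive multiple of $w$ to both terms improves it. Thus $\|Ax\|^2<\int t^2d\mu_x$, and by Theorem 6 the operator $TJT$ is not spectral.

The same failure occurs without eigenvalues. In $L^2([0,1];V)$ the operator acting at the point $s$ as $(1+s)P_C+(2+s)P_{-C}$ is spectral, its cones being defined pointwise. Its measures have no atoms, and (20) fails for $g=t$ at the constant function $x$. Theorems 3 to 5 therefore cover operators beyond the reach of both Theorem 1 and the classical argument by moments.

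**§5. Conclusion and comments.** The three properties left in doubt in [12] are not needed to identify a bounded resolution from its operator. We used projectors only for intervals, where Definition 1 supplies them. In place of homogeneity we used the inequality $\|T_f\xi\|\le|f|_\xi$, which always holds.

I do not know whether the exponents $3/2$ in (9) and $1/4$ in (16) are best possible. For linear selfadjoint operators they are $2$ and $1$. Any exponent greater than $1$ in (9) would have sufficed for uniqueness.

Unbounded resolutions have not been treated. Nor have we a direct test for an operator to be spectral: Theorem 3 finds the resolution when there is one, and Theorem 5 reduces its existence to approximation by operators with finite spectrum.
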